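# Optimal Stationary Coupling for Controlled Markov Chains with Small Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a finite-state process that moves according to the transition matrix $P_{\varepsilon\zeta_t}$ at time $t$, where $\zeta$ is a bounded stationary input. Let $X^\bullet$ be the Markov chain obtained with $\varepsilon=0$. Chen, Bušić and Meyn coupled these processes so that they disagree with probability $O(\varepsilon)$. This paper studies the best stationary coupling, whose probability of disagreement is Ornstein's distance $\bar d(X,X^\bullet)$. We assume that $P_0$ is irreducible and aperiodic, and that $P_u$ is $C^2$ with nonzero derivative at $u=0$.

(i) For every input, $\bar d(X,X^\bullet)=\varepsilon\,\mathcal N(\eta)+o(\varepsilon)$. Here $\eta$ is the projection of $\zeta$ on its Pinsker (zero-entropy) $\sigma$-field, and $\mathcal N(\eta)$ is comparable to $\mathsf E|\eta_0|$.

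(ii) With $\gamma(k)=\mathsf E\,|\mathsf E[\zeta_0\mid \zeta_t,\ t\le -k]|$,
$$\bar d(X,X^\bullet)\le C\varepsilon^2\Big(1+\sum_{1\le k\le \varepsilon^{-2}}\frac{\gamma(k)}{\sqrt k}\Big).$$
For every prescribed rate of decay that makes the series diverge, this order is attained by a mixing input that is white noise.

(iii) If the series converges, the input has trivial tail, and $P_0''$ vanishes wherever $P_0$ does, then $\bar d(X,X^\bullet)=\kappa\varepsilon^2+o(\varepsilon^2)$. The constant $\kappa$ depends on the input only through its autocovariance.

A queueing timing channel serves as an illustration.

## 1 Introduction

The subject of this paper is the cost of coupling a weakly controlled Markov chain to its uncontrolled version. The model is that of Chen, Bušić and Meyn [3]. A stationary sequence $\zeta$ with $|\zeta_t|\le1$ and an independent i.i.d. sequence $N$ drive a process on a finite set:
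$$X_{t+1}=\varphi(X_t,\varepsilon\zeta_t,N_{t+1}),\qquad t\in\mathbb Z .$$
Setting $\varepsilon=0$ gives a Markov chain $X^\bullet$. For a zero-mean input with summable autocovariance, a jointly stationary pair is constructed in [3] with
$$\mathsf P\{X_t\ne X^\bullet_t\}=O(\varepsilon),\qquad \mathsf P\{X_t=i\}-\mathsf P\{X_t^\bullet=i\}=O(\varepsilon^2).\tag{1}$$

The coupling is a tool in [3], and its optimality is not discussed. The best possible value is Ornstein's distance,
$$\bar d(X,X^\bullet)=\inf\mathsf P\{X_0\neq X_0^\bullet\},$$
where the infimum is over all jointly stationary couplings. This distance controls, per unit time, every path statistic that is Lipschitz for the Hamming metric, however long its memory. The gap between the two orders in (1) suggests three questions.

(i) When can $O(\varepsilon)$ be improved to $o(\varepsilon)$?

(ii) How much mixing of the input is needed to reach $O(\varepsilon^2)$?

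(iii) Is there then a second-order expansion determined by the autocovariance of the input, like those in [3]?

We work under the regularity assumption A1 below. The answer to (i) is that the distance is $o(\varepsilon)$ exactly when $\zeta_0$ is orthogonal to the zero-entropy part of the input. More generally, the first-order distance between two controlled chains depends only on the projections of their inputs on these parts. The gain over (1) comes from allowing $X^\bullet$ to depend on $\zeta$. If they are independent, as in [3], the order $\varepsilon$ is optimal for every nonzero input.

The answer to (ii) is a summability condition with critical decay $k^{-1/2}$, which is sharp as a condition on the mixing rate. Every exponent strictly between $1$ and $2$ occurs for some mixing white-noise input. The answer to (iii) is yes under this summability condition, a trivial tail, and a support condition on the transition matrices.

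Several ingredients have a history.

- The representation of $\bar d$ by finite blocks is due to Gray, Neuhoff and Shields [7]. Few optimal stationary couplings are known explicitly; see [14].
- Bounding $\bar d$ through one-step conditional laws is a standard method [1, 9]. We use it on blocks to obtain exact constants.
- The role of zero entropy in filtering goes back to Furstenberg [5] and Pinsker and Prelov [12]. The closest work in spirit is that of Pinsker, Prelov and van der Meulen [11, 13], who found weak-signal expansions of the mutual information rate for inputs with no zero-entropy part. These concern additive channels and do not address coupling.
- The filter of a Markov signal in strong noise is expanded in [4].
- In finite dimension, Chen and Niles-Weed [2] show that Wasserstein distances under strong Gaussian smoothing decay with an exponent fixed by the number of matching moments. The results here show that the infinite time horizon produces different behavior.

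Section 2 contains the statements, Section 3 treats the timing channel of [3], and Section 4 lists what remains open. The proofs of the main results are in the appendices.

## 2 Model and main results

### 2.1 Controlled Markov model

Let $\mathsf X=\{1,\dots,d\}$, and let $\{P_u\}$ be transition matrices on $\mathsf X$, defined for $u$ in a neighborhood of $0$. The following is assumed throughout.

**A1:** $P_0$ is irreducible and aperiodic, with invariant pmf $\pi_0$. The map $u\mapsto P_u$ is $C^2$. Its first and second derivatives at $0$ are denoted $\mathcal E$ and $\mathcal W$, and $\mathcal E\ne0$.

Constants $C,c>0$ depend only on $\{P_u\}$ unless otherwise indicated.

Some power of $P_0$ is positive. By continuity we can therefore fix $\varepsilon_0\in(0,1]$ with the following property. Run two chains with the same matrices $P_{u_t}$, $|u_t|\le\varepsilon_0$, independently until their meeting time $T$ and together afterwards. Then
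$$\mathsf P\{T>t\}\le Ce^{-ct},\qquad \mathsf E[T]\le\tau<\infty,\tag{2}$$
uniformly in $(u_t)$ and the initial states. We always take $0<\varepsilon\le\varepsilon_0$.

By (2), for each $z\in[-1,1]^{\mathbb Z}$ there is a unique law $\mu_{\varepsilon z}$ on $\mathsf X^{\mathbb Z}$ that is Markov with matrix $P_{\varepsilon z_t}$ from time $t$ to $t+1$. Its one-dimensional marginals are $\pi_0+O(\varepsilon)$, uniformly in $z$. We write $\mu^n_{\varepsilon z}$ for the law of $(x_0,\dots,x_n)$, and $\mu^n_{\varepsilon z}(\cdot\mid i)$ for this law when the chain starts from $x_0=i$.

An *input* is a stationary process $\zeta$ with $|\zeta_t|\le 1$; it is called $\zeta^1$ in [3]. Neither ergodicity nor zero mean is assumed. The controlled chain $X^\zeta$ has conditional law $\mu_{\varepsilon\zeta}$ given $\zeta$, and $X^\bullet$ has law $\mu_0$. Expectations for $X^\bullet$ are denoted $\mathsf E^\bullet$, or $\mathsf E_i^\bullet$ when it starts from $i$.

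Since $P_u\ge0$ on both sides of $u=0$, the matrix $\mathcal E$ vanishes wherever $P_0$ does. Define the score $s(i,j)=\mathcal E(i,j)/P_0(i,j)$, with $0/0=0$, and put
$$s_t=s(x_t,x_{t+1}),\qquad \bar s=\max|s|,\qquad J=\mathsf E^\bullet[s_0^2]>0 .$$
Under $\mu_0$ the $s_t$ are martingale differences.

A function $F$ on $\mathsf X^{n+1}$ is *1-Lipschitz* if changing one coordinate changes $F$ by at most one. For a signed measure $\nu$ of total mass zero and a function $H$ on $\mathsf X^{n+1}$, let
$$\|\nu\|=\sup_F\nu(F),\qquad |\nu|=\sum_x|\nu(x)|,\qquad \|H\|_n=\sup_F\operatorname{Cov}^\bullet(F,H),$$
with suprema over 1-Lipschitz $F$. By Kantorovich–Rubinstein duality and [7, Theorem 1], any two stationary processes on $\mathsf X$ satisfy
$$\bar d(X,X')=\lim_{n\to\infty}\frac{\|\mathrm{Law}(X_0,\dots,X_n)-\mathrm{Law}(X'_0,\dots,X'_n)\|}{n+1},\tag{3}$$
and the limit equals the supremum over $n$.

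### 2.2 First-order approximation

We begin with couplings that are valid conditionally on the input. For jointly stationary inputs $(\zeta,\zeta')$, define
$$\bar d_{\rm rel}(\zeta,\zeta')=\inf\mathsf P\{X_0\ne X_0'\}.$$
The infimum is over jointly stationary $(\zeta,\zeta',X,X')$ in which $X$ and $X'$ have conditional laws $\mu_{\varepsilon\zeta}$ and $\mu_{\varepsilon\zeta'}$ given $(\zeta,\zeta')$. For $\zeta'=0$ these are the couplings in which $X^\bullet$ is independent of $\zeta$.

**Proposition 2.1.** *Let $(\zeta,\zeta')$ be jointly stationary inputs, and let $z=\zeta-\zeta'$. The limit*
$$\mathcal N(z)=\lim_{n\to\infty}\frac1n\,\mathsf E\,\Big\|\sum_{t=0}^{n-1}z_ts_t\Big\|_n$$
*exists, where the norm is computed for fixed $z$ and then averaged. Moreover:*

(i) *$\bar d_{\rm rel}(\zeta,\zeta')=\varepsilon\mathcal N(z)+o(\varepsilon)$, uniformly over the pair of inputs.*

(ii) *$\dfrac{J}{4\bar s}\,\mathsf E|z_0|\le\mathcal N(z)\le\dfrac\tau2\,\mathsf E^\bullet|s_0|\;\mathsf E|z_0|$.*

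(iii) *If every row of $P_u$ equals a pmf $p_u$, then $\mathcal N(z)=\frac12\sum_j|p_0'(j)|\;\mathsf E|z_0|$.*

The proof is in Appendix B.

The *Pinsker $\sigma$-field* $\Pi$ of a stationary process consists of the events whose indicators generate, under the shift, a process of zero entropy rate. For an input $\zeta$ with Pinsker $\sigma$-field $\Pi$, set
$$\eta_t=\mathsf E[\zeta_t\mid\Pi].$$
This is again an input. When $\zeta$ takes finitely many values, $\Pi$ is its tail $\sigma$-field, so $\eta_t$ is the prediction of $\zeta_t$ from the infinitely remote past.

For unrestricted couplings the same functional $\mathcal N$ appears, evaluated at $\eta$.

**Theorem 2.2.** *Under A1, every input satisfies*
$$\bar d(X^\zeta,X^\bullet)=\varepsilon\,\mathcal N(\eta)+o(\varepsilon).$$
*In particular, the distance is $o(\varepsilon)$ if and only if $\mathsf E[\zeta_0\mid\Pi]=0$. More generally, for any two inputs $\zeta,\zeta'$ with projections $\eta,\eta'$,*
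$$\lim_{\varepsilon\to0}\frac{\bar d(X^\zeta,X^{\zeta'})}{\varepsilon}=\inf\mathcal N(\eta-\eta'),\tag{4}$$
*where the infimum is over jointly stationary couplings of $\eta$ and $\eta'$.*

The proof is in Appendix D.

### 2.3 Rates of convergence

Write $\zeta_{\le t}=\sigma(\zeta_r:r\le t)$, and similarly for other processes. Dependence in the input is measured by the $L^1$ projective coefficient familiar from Gordin's approach to the central limit theorem:
$$\gamma(k)=\mathsf E\,\big|\mathsf E[\zeta_0\mid\zeta_{\le-k}]\big|,\qquad k\ge1 .$$
This sequence is nonincreasing.

**Theorem 2.3.** *The following hold under A1.*

(i) *For every input and every $\varepsilon\le\varepsilon_0$,*
$$\bar d(X^\zeta,X^\bullet)\le C\varepsilon^2\Big(1+\sum_{1\le k\le\varepsilon^{-2}}\frac{\gamma(k)}{\sqrt k}\Big).$$

(ii) *Let $g\colon\{1,2,\dots\}\to[0,1]$ be nonincreasing, with $g(k)\to0$ and $\sum_k g(k)/\sqrt k=\infty$. There is an input with $\gamma\le g$, not depending on $\{P_u\}$, such that for all sufficiently small $\varepsilon$,*
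$$\bar d(X^\zeta,X^\bullet)\ge c\,\varepsilon^2\sum_{1\le k\le\varepsilon^{-2}}\frac{g(k)}{\sqrt k}.$$
*Its coordinates are pairwise independent fair signs, and it is a function of a stationary, irreducible, aperiodic Markov chain on a countable set.*

Part (i) is proved in Appendix C and part (ii) in Appendix E.

Thus a bound $\gamma\le g$, with $g$ decreasing to zero, guarantees $\bar d=O(\varepsilon^2)$ if and only if $\sum g(k)/\sqrt k<\infty$. For $g(k)=k^{-\alpha}$, the input in (ii) gives
$$\bar d(X^\zeta,X^\bullet)\asymp\begin{cases}\varepsilon^{1+2\alpha},&0<\alpha<\tfrac12,\\ \varepsilon^2\log(1/\varepsilon),&\alpha=\tfrac12.\end{cases}\tag{5}$$
Taking $g$ to decay slowly shows that no universal rate can replace $o(\varepsilon)$ in Theorem 2.2.

### 2.4 Second-order approximation

The last result requires more of the input and of the model.

**A2:** The tail $\bigcap_k\zeta_{\le-k}$ is trivial, and $\sum_k\gamma(k)/\sqrt k<\infty$.

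**A3:** $\mathcal W(i,j)=0$ whenever $P_0(i,j)=0$.

Under A2 the input has mean zero. Its autocovariance $R(k)=\mathsf E[\zeta_0\zeta_k]$ is square summable, because $|R(k)|\le\gamma(k)$ and $\sqrt k\,\gamma(k)\le\sum_{l\le k}\gamma(l)/\sqrt l$.

Under A3, put $w_t=\mathcal W(x_t,x_{t+1})/P_0(x_t,x_{t+1})$, again with $0/0=0$. Define
$$K_n=\sum_{t=0}^{n-1}\Big(s_t\sum_{k=1}^tR(k)s_{t-k}+\tfrac12R(0)w_t\Big),\qquad D=s_0\sum_{k=1}^\infty R(k)s_{-k}+\tfrac12R(0)w_0 .$$
Under $\mu_0$, the sequence $K_n$ is a martingale and the series in $D$ converges in $L^2$.

**Theorem 2.4.** *Under A1–A3, the limit $\kappa=\lim_n n^{-1}\|K_n\|_n$ exists, and*
$$\bar d(X^\zeta,X^\bullet)=\kappa\,\varepsilon^2+o(\varepsilon^2).$$
*Moreover, $\kappa\le\frac\tau2\mathsf E^\bullet|D|$, and $\kappa>0$ unless $D=0$ almost surely.*

The proof is in Appendix F.

## 3 Example: the timing channel

### 3.1 Queueing model

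The example in [3] is a uniformized M/M/1 queue with buffer size $\bar q\ge1$. Its state is $X_t=(Q_t,S_t)$, where $Q_t$ is the queue length and $S_t$ is the service indicator. Fix $0<\lambda<\frac12$. From queue length $n$, the matrix $P_u$ moves to

- $(\min(n+1,\bar q),\,0)$ with probability $\lambda(1+u)$;
- $(\max(n-1,0),\,1)$ with the remaining probability.

We delete the states $(0,0)$ and $(\bar q,1)$, which are never entered. Then A1 and A3 hold, with $\mathcal W=0$.

Put $\rho=\lambda/(1-\lambda)$. Under $\mu_0$ the scores are i.i.d., equal to $1$ at an arrival and $-\rho$ otherwise. Hence
$$J=\rho,\qquad \mathsf E^\bullet[D^2]=\rho^2\sum_{k\ge1}R(k)^2 .$$
The three-state Markov input used in [3] satisfies A2 and has $R(1)\neq0$. By Theorem 2.4, its optimal coupling has disagreement probability asymptotic to $\kappa\varepsilon^2$, with $\kappa>0$.

### 3.2 The receiver's observations

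The receiver sees $S$, which is itself a controlled chain with identical rows. Proposition 2.1 (iii) and Theorem 2.2 give, for every input,
$$\bar d(S^\zeta,S^\bullet)=\varepsilon\lambda\,\mathsf E|\eta_0|+o(\varepsilon).$$

For this chain, $\bar d_{\rm rel}(\zeta,0)=\varepsilon\lambda\mathsf E|\zeta_0|$ exactly. The conditional marginals give the lower bound, and common uniform random variables attain it. When the input has zero entropy, (D.2) below shows that this is also the exact value of $\bar d(S^\zeta,S^\bullet)$.

Each input in the following table consists of pairwise independent fair signs. All three satisfy the assumptions of [3], and the second-order formulae of that paper are identical for them.

| Input | $\bar d(S^\zeta,S^\bullet)$ |
|---|---|
| i.i.d. signs | $0$ |
| The input in (5), with $0<\alpha<\frac12$ | $\asymp\varepsilon^{1+2\alpha}$ |
| $\zeta_t=\operatorname{sign}\sin2\pi(\theta_0+\theta_1t+\sqrt2\,t^2)$ | $\lambda\varepsilon$ |

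In the first row, $S^\zeta$ is i.i.d. with the nominal marginal. In the last row, $(\theta_0,\theta_1)$ is uniform on the torus, so the phases at two distinct times are independent and uniform. The time shift acts on $(\theta_0,\theta_1)$ as a skew shift, which preserves Lebesgue measure and has zero entropy.

## 4 Conclusions

To first order in Ornstein's distance, a controlled chain responds only to the zero-entropy projection of its input. When that projection vanishes, the coefficients $\gamma(k)$ give a bound that is sharp for each divergent rate. Under A2 and A3, the autocovariance determines the coefficient of $\varepsilon^2$.

The constants $\mathcal N$ and $\kappa$ are given by variational formulae, and we have no closed form for them in general. We do not know whether $\kappa$ is comparable to $(\mathsf E^\bullet[D^2])^{1/2}$ uniformly in the input. Theorem 2.4 is also not proved without A3.

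# Appendices

## A Lipschitz statistics and blocks

Let $F$ be 1-Lipschitz on $\mathsf X^{n+1}$, $n\ge1$. Let $Z$ be a chain with matrices $P_{u_t}$, $|u_t|\le\varepsilon_0$, and any initial law. Define
$$G_t(x_0,\dots,x_t)=\mathsf E[F(x_0,\dots,x_t,Z_{t+1},\dots,Z_n)\mid Z_t=x_t].$$

**Lemma A.1.** *Changing $x_t$ changes $G_t$ by at most $\tau$. Also, $G_t$ is uniformly within $\tau$ of a 1-Lipschitz function.*

*Proof.* Under the coupling (2), two continuations differ in at most $\tau$ coordinates on average, including time $t$. This gives the first claim. For the second, replace the condition $Z_t=x_t$ by $Z_t=1$. The resulting function is 1-Lipschitz, and the same coupling shows that it is within $\tau$ of $G_t$. ∎

The sequence $G_t(Z_0,\dots,Z_t)$ is the Doob martingale of $F(Z)$. This has three consequences. First, orthogonality of increments and the Azuma–Hoeffding inequality give
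$$\operatorname{Var}F\le Cn,\qquad\log\mathsf E\,e^{\theta(F-\mathsf EF)}\le C\theta^2n\quad(\theta\in\mathbb R).\tag{A.1}$$
Second, let $\Delta$ be a function of $Z_0,\dots,Z_{t+1}$ with zero conditional mean given $Z_0,\dots,Z_t$. Then
$$|\mathsf E[F\Delta]|=|\mathsf E[G_{t+1}\Delta]|\le\tfrac\tau2\,\mathsf E|\Delta|.\tag{A.2}$$
Third, changing the initial law by a signed measure $\alpha$ changes the path law by at most $\tau|\alpha|$ in the norm $\|\cdot\|$.

We also need the conditional version of (3):
$$\bar d_{\rm rel}(\zeta,\zeta')=\lim_{n}\frac{\mathsf E\|\mu^n_{\varepsilon\zeta}-\mu^n_{\varepsilon\zeta'}\|}{n+1}=\sup_n\frac{\mathsf E\|\mu^n_{\varepsilon\zeta}-\mu^n_{\varepsilon\zeta'}\|}{n+1}.\tag{A.3}$$
Conditioning an admissible coupling on the inputs shows that each ratio is at most $\bar d_{\rm rel}$. Conversely, choose an optimal coupling on $[0,n]$ measurably in the inputs, extend it to $\mathbb Z$ with the prescribed conditional marginals, and average its shifts by $0,\dots,n$. The laws of $(\zeta,\zeta',X)$ and $(\zeta,\zeta',X')$ are unchanged, and the probability of disagreement at time $0$ is the $n$th ratio. Every weak limit point is stationary and admissible. Hence $\bar d_{\rm rel}$ is at most the lower limit of the ratios.

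**Lemma A.2.** *Let $X$ be any $\mathsf X$-valued process that is jointly stationary with an input $\zeta'$. Let $\mathcal Z\supset\sigma(\zeta')$ be a shift-invariant $\sigma$-field. For $L\ge1$ put*
$$\delta_L=\mathrm{Law}(X_0,\dots,X_L\mid\mathcal Z\vee X_{\le0})-\mu^L_{\varepsilon\zeta'}(\cdot\mid X_0).$$
*Then*
$$\bar d(X,X^{\zeta'})\le L^{-1}\,\mathsf E\big[\|\delta_L\|+\tau|\delta_L|\big].$$
*The same bound holds for $\bar d_{\rm rel}(\zeta,\zeta')$ when $\mathcal Z=\sigma(\zeta,\zeta')$ and $X$ has conditional law $\mu_{\varepsilon\zeta}$ given $\mathcal Z$. For $L=1$ the bound is at most $C\,\mathsf E|\delta_1|$.*

*Proof.* Condition on $\mathcal Z$, take $n=mL$, and define $G_t$ using the matrices $P_{\varepsilon\zeta'_t}$. Then
$$F(X)-\mu^n_{\varepsilon\zeta'}(F)=\big[G_0(X_0)-\mu^n_{\varepsilon\zeta'}(F)\big]+\sum_{b=0}^{m-1}\big[G_{(b+1)L}(X)-G_{bL}(X)\big].$$
The first bracket is at most $\tau$.

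Let $\delta_L^{(b)}$ be the shift of $\delta_L$ by $bL$. Given $\mathcal Z\vee X_{\le bL}$, the conditional mean of the $b$th summand is the integral of $G_{(b+1)L}$ against $\delta^{(b)}_L$, with the earlier coordinates frozen. By Lemma A.1 this is at most $\|\delta_L^{(b)}\|+\tau|\delta^{(b)}_L|$, which does not depend on $F$. Taking the supremum over $F$ and using stationarity,
$$\mathsf E\|\mathrm{Law}(X_0,\dots,X_n\mid\mathcal Z)-\mu^n_{\varepsilon\zeta'}\|\le\tau+m\,\mathsf E\big[\|\delta_L\|+\tau|\delta_L|\big].$$
Divide by $n+1$. The bound on $\bar d$ follows from (3) and convexity of the norm, and the bound on $\bar d_{\rm rel}$ follows from (A.3). ∎

The next lemma shows that the ends of a long block have little effect.

**Lemma A.3.** *Let $H=\sum_{t<L}z_ts_t$ with fixed $|z_t|\le2$, or let $H=K_L$ under A2 and A3. For every state $i$, the measure $\nu=H\mu_0^L(\cdot\mid i)$ satisfies*
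$$\|\nu\|+\tau|\nu|\le\|H\|_L+C\sqrt L .$$
*In the second case $C$ may depend on $\sum_k R(k)^2$.*

*Proof.* From any initial state, $H$ is a sum of $L$ martingale differences with bounded second moments. Thus $\mathsf E^\bullet_iH=0$, $\mathsf E_i^\bullet H^2\le CL$, and $|\nu|\le C\sqrt L$.

Use (2) to couple a nominal chain $Y$ started from $i$ with a stationary nominal chain $Y'$. We claim that
$$\mathsf E[(H(Y)-H(Y'))^2]\le C.\tag{A.4}$$
In the first case the difference is at most $CT$. In the second, the terms with $t<T$ contribute at most $CT^2$, and the rest equals
$$\sum_{T\le t<L}s_t(Y)\,\Lambda_t,\qquad \Lambda_t=\sum_{u<T}R(t-u)\big(s_u(Y)-s_u(Y')\big).$$
This is a martingale in the joint filtration. Minkowski's inequality gives $\sum_{t\ge T}\Lambda_t^2\le(2\bar sT)^2\sum_kR(k)^2$. Together with (2), this proves (A.4).

Now let $F$ be 1-Lipschitz and centered so that $\mathsf E F(Y')=0$. Then
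$$\nu(F)=\mathsf E[F(Y')H(Y')]+\mathsf E[(F(Y)-F(Y'))H(Y)]+\mathsf E[F(Y')(H(Y)-H(Y'))].$$
The first term is at most $\|H\|_L$. The other two are $O(\sqrt L)$ by Cauchy–Schwarz, using $|F(Y)-F(Y')|\le T$, (A.1) and (A.4). ∎

## B Proof of Proposition 2.1

Put $H_L=\sum_{t<L}z_ts_t$ and $a_L=\mathsf E\|H_L\|_L$. By (A.2),
$$a_L\le\tfrac\tau2L\,\mathsf E^\bullet|s_0|\,\mathsf E|z_0|.$$
The function $(4\bar s)^{-1}\sum_t\operatorname{sign}(z_t)s_t$ is 1-Lipschitz, and its covariance with $H_L$ is $(4\bar s)^{-1}J\sum_t|z_t|$. These two estimates give (ii), once the limit is known to exist.

If the rows are identical, the nominal chain is i.i.d., so (A.2) holds with $1$ in place of $\tau$. The resulting bound is attained by $\sum_t\mathbb I\{z_ts_t>0\}$, which is 1-Lipschitz because $s_t$ depends only on $x_{t+1}$. This gives (iii).

For (i), expand the product of $L$ transition probabilities:
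$$\mu^L_{\varepsilon\zeta}(\cdot\mid i)-\mu^L_{\varepsilon\zeta'}(\cdot\mid i)=\varepsilon H_L\,\mu_0^L(\cdot\mid i)+O_L(\varepsilon^2),$$
uniformly in the inputs. Lemmas A.2 and A.3 yield
$$\bar d_{\rm rel}\le\varepsilon\,\frac{a_L+C\sqrt L}{L}+C_L\varepsilon^2 .$$
For the lower bound use (A.3) with $n=L$. Replacing the initial laws of $\mu^L_{\varepsilon\zeta}$ and $\mu^L_{\varepsilon\zeta'}$ by $\pi_0$ costs at most $C\varepsilon$ in $\|\cdot\|$. Therefore
$$\bar d_{\rm rel}\ge\varepsilon\,\frac{a_L-C}{L+1}-C_L\varepsilon^2 .$$
Since $a_L\le CL$, we obtain
$$\big|\varepsilon^{-1}\bar d_{\rm rel}-a_L/L\big|\le CL^{-1/2}+C_L\varepsilon .$$
Comparing two values of $L$ and letting $\varepsilon\to0$ shows that $a_L/L$ is Cauchy, with $|a_L/L-\mathcal N(z)|\le CL^{-1/2}$. The constants do not depend on the inputs, so (i) follows. ∎

## C A bound for the filter

The next lemma measures how much the past of the chain reveals about the input. The inputs at lags between $k$ and $2k$ affect the law of the path by at most $C\varepsilon\sqrt k$. This factor multiplies the dependence coefficient at lag $k$.

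**Lemma C.1.** *Let $\zeta$ be an input, $V$ a bounded random variable and $\mathcal Z$ a $\sigma$-field. Suppose that $X$ has conditional law $\mu_{\varepsilon\zeta}$ given $\sigma(\zeta,V)\vee\mathcal Z$. Put $g_V(k)=\mathsf E|\mathsf E[V\mid\mathcal Z\vee\zeta_{\le-k}]|$. Then*
$$\mathsf E\,\big|\mathsf E[V\mid\mathcal Z\vee X_{\le0}]\big|\le C\varepsilon\sum_{1\le k\le\varepsilon^{-2}}\frac{g_V(k)}{\sqrt k}.$$
*In particular, if $g_V(k)\to0$, the left side tends to zero with $\varepsilon$.*

*Proof.* For each state $i$,
$$\sum_j\Big(\sqrt{P_u(i,j)}-\sqrt{P_0(i,j)}\Big)^2\le Cu^2 .$$
This includes the entries with $P_0(i,j)=0$, since $P_u(i,j)=O(u^2)$ for those. Suppose that $z'$ is obtained from $z$ by setting $k$ coordinates to zero. The two path laws agree up to the first altered step and use different matrices in at most $k$ steps. Their Hellinger affinity is thus at least $1-Ck\varepsilon^2$, which gives the total variation bound
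$$|\mu_{\varepsilon z}-\mu_{\varepsilon z'}|\le C\varepsilon\sqrt k.\tag{C.1}$$

Write the sign of $\mathsf E[V\mid\mathcal Z\vee X_{\le0}]$ as $\phi(\omega,X)$. Here $|\phi|\le 1$, and $\phi$ is $\mathcal Z$-measurable in $\omega$ and depends only on the coordinates $x_t$, $t\le0$. Define
$$\zeta^{(k)}_t=\zeta_t\,\mathbb I\{t\le-k\},\qquad\Phi_k=\int\phi(\omega,x)\,\mu_{\varepsilon\zeta^{(k)}}(dx).$$
Then $|\Phi_k|\le1$, and $\Phi_k$ is $\mathcal Z\vee\zeta_{\le-k}$-measurable. By (C.1), $|\Phi_k-\Phi_{2k}|\le C\varepsilon\sqrt k$.

The conditional law of $(X_t)_{t\le0}$ involves only the inputs at negative times. Hence the left side of the lemma equals $\mathsf E[V\Phi_1]$. Choose $m$ with $2^m\le\varepsilon^{-2}<2^{m+1}$. Then
$$\begin{aligned}\mathsf E[V\Phi_1]&=\sum_{j<m}\mathsf E[V(\Phi_{2^j}-\Phi_{2^{j+1}})]+\mathsf E[V\Phi_{2^m}]\\&\le C\varepsilon\sum_{j<m}2^{j/2}g_V(2^j)+g_V(2^m)\ \le\ C\varepsilon\sum_{j\le m}2^{j/2}g_V(2^j).\end{aligned}$$
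Since $g_V$ is nonincreasing, the last sum is at most $2\sum_{k\le2^m}g_V(k)/\sqrt k$. ∎

**Proof of Theorem 2.3 (i).** Apply Lemma A.2 to $X=X^\zeta$, with $L=1$, $\zeta'=0$ and $\mathcal Z$ trivial. We have
$$|\delta_1|\le C\varepsilon\,|\mathsf E[\zeta_0\mid X_{\le0}]|+C\varepsilon^2 .$$
Lemma C.1 with $V=\zeta_0$ completes the proof. ∎

## D Proof of Theorem 2.2

We use two classical facts of Pinsker's theory [6, 10], neither of which requires ergodicity. Let $\xi$ be a finite-valued stationary process on an invertible measure-preserving system with Pinsker $\sigma$-field $\Pi$. Then:

- the tail $\bigcap_k\xi_{\le-k}$ is contained in $\Pi$;
- the conditional entropy of $\xi_0$ given $\Pi\vee\xi_{\le-1}$ equals its conditional entropy given $\xi_{\le-1}$.

By the chain rule, the second fact makes $\Pi$ conditionally independent of $\xi$ given $\xi_{\le-k}$. It follows that, for any bounded function $V$ of $\xi$,
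$$\mathsf E[V\mid\Pi\vee\xi_{\le-k}]=\mathsf E[V\mid\xi_{\le-k}]\ \longrightarrow\ \mathsf E[V\mid\Pi]\quad\text{in }L^1\text{ as }k\to\infty.\tag{D.1}$$
Indeed, the reverse martingale converges, and its limit is $\Pi$-measurable by the first fact. The leftmost expression shows that the limit has the same conditional expectation given $\Pi$ as $V$.

### D.1 Reduction to the zero-entropy projection

We show that $\bar d(X^\zeta,X^\eta)=o(\varepsilon)$. The tail of a real-valued process may be larger than its Pinsker $\sigma$-field, so we first quantize.

Fix $b>0$. Let $\xi_t$ be a finite-valued function of $\zeta_t$ with $|\xi_t|\le1$ and $|\xi_t-\zeta_t|\le b$. Let $\Pi$ be the Pinsker $\sigma$-field of $\zeta$, and put $\tilde\xi_t=\mathsf E[\xi_t\mid\Pi]$. Then $|\tilde\xi_t-\eta_t|\le b$. Since $\bar d\le\bar d_{\rm rel}$, Proposition 2.1 gives
$$\bar d(X^\zeta,X^\xi)+\bar d(X^{\tilde\xi},X^\eta)\le Cb\,\varepsilon+o(\varepsilon).$$

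Realize $X=X^\xi$ with conditional law $\mu_{\varepsilon\xi}$ given $\zeta$. Lemma A.2, with $L=1$, $\zeta'=\tilde\xi$ and $\mathcal Z=\Pi$, gives
$$\bar d(X^\xi,X^{\tilde\xi})\le C\varepsilon\,\mathsf E\,\big|\mathsf E[\xi_0-\tilde\xi_0\mid\Pi\vee X_{\le0}]\big|+C\varepsilon^2 .$$
Apply Lemma C.1 to the input $\xi$ with $V=\xi_0-\tilde\xi_0$. By (D.1), $g_V(k)\to0$, so the right side is $o(\varepsilon)$. The triangle inequality and $b\to0$ prove the claim.

### D.2 Inputs of zero entropy

We next prove the exact identity
$$\bar d(X^\eta,X^{\eta'})=\inf\bar d_{\rm rel}(\eta,\eta'),\tag{D.2}$$
with the infimum over jointly stationary couplings of $\eta$ and $\eta'$. The inequality $\le$ is immediate.

For the converse, take any stationary coupling $(X,X')$ of the two chains. Adjoin $\eta$ and $\eta'$, conditionally independently, using their conditional laws given $X$ and $X'$ respectively. The quadruple is stationary. Its Pinsker $\sigma$-field $\widehat\Pi$ contains $\sigma(\eta,\eta')$, because every event determined by $\eta$ alone, or by $\eta'$ alone, generates a process of zero entropy.

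Let $V$ be a function of finitely many coordinates of $X$. Apply (D.1) with $\xi=X$. Since $\sigma(\eta)\subset\widehat\Pi$,
$$\mathsf E[V\mid\sigma(\eta)\vee X_{\le-k}]=\mathsf E[V\mid X_{\le-k}]\ \longrightarrow\ \mathsf E[V\mid\widehat\Pi].$$
By (2), the left side also converges to $\mu_{\varepsilon\eta}(V)$. Thus $X$ has conditional law $\mu_{\varepsilon\eta}$ given $\widehat\Pi$, and hence given $(\eta,\eta')$. The same argument applies to $X'$. The quadruple is therefore admissible for $\bar d_{\rm rel}(\eta,\eta')$, which proves (D.2).

The error in Proposition 2.1 (i) is uniform, so it passes through the infimum in (D.2). Combined with Section D.1, this proves (4). The remaining assertions follow from the case $\zeta'=0$ and Proposition 2.1 (ii). ∎

## E Inputs that attain the bound

We prove Theorem 2.3 (ii). The matrices $P_0+u\mathcal E$ are stochastic for small $u$. By Lemma A.2 with $L=1$, replacing $P_u$ by this affine family moves $X^\zeta$ by $O(\varepsilon^2)$ in $\bar d$. This is negligible because the series diverges. We may therefore assume that $P_u=P_0+u\mathcal E$.

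### E.1 A test for a known pattern with unknown sign

For $h\in\{-1,1\}^\ell$ define
$$M=\sum_{t<\ell}h_ts_t,\qquad \psi_h=-\sqrt\ell\,\cos(M/\sqrt\ell),\qquad f_h(x_0,\dots,x_\ell)=\psi_h-\mathsf E^\bullet_{x_0}\psi_h .$$
Then $|f_h|\le2\sqrt\ell$ and $\mathsf E_i^\bullet f_h=0$ for each $i$. By Lemma A.1, $f_h$ has Lipschitz constant at most $4\bar s(1+\tau)$.

**Lemma E.1.** *There are $a\in(0,1)$, $c>0$ and $\ell_0$ with the following property. Let $\ell_0\le\ell\le a\varepsilon^{-2}$. Let $z$ be a random element of $[-1,1]^{\mathbb Z}$ with $(z_0,\dots,z_{\ell-1})=\sigma h$, where $h$ is fixed and $\sigma$ is a fair sign. If $X$ has conditional law $\mu_{\varepsilon z}$ given $z$, then*
$$\mathsf E f_h(X_0,\dots,X_\ell)\ge c\,\varepsilon^2\ell^{3/2}.$$

*Proof.* Given $\sigma$ and $X_0=i$, the likelihood ratio with respect to $\mu^\ell_0(\cdot\mid i)$ is
$$\prod_{t<\ell}(1+\varepsilon\sigma h_ts_t)=\sum_{k=0}^\ell(\varepsilon\sigma)^ke_k,$$
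where $e_k$ is the $k$th elementary symmetric polynomial in the variables $h_ts_t$. Hence
$$\mathsf Ef_h=\sum_i\sum_{k\ge1}\varepsilon^k\;\mathsf E[\sigma^k\,\mathbb I\{X_0=i\}]\;\mathsf E_i^\bullet[f_he_k].\tag{E.1}$$

Including the variable $h_ts_t$ adds to $e_k$ the martingale difference $h_ts_te_{k-1}$, with $e_{k-1}$ formed from the earlier variables. By induction, $\mathsf E^\bullet_ie_k^2\le\bar s^{2k}\binom\ell k$. Put $b=\varepsilon\bar s\sqrt\ell$, and take $a$ small enough that $b\le\frac12$. Then
$$\varepsilon^k|\mathsf E_i^\bullet[f_he_k]|\le2\sqrt\ell\,b^k .$$

Given $z$, the law of $X_0$ is $\pi_0+O(\varepsilon)$, so $\mathsf E[\sigma\,\mathbb I\{X_0=i\}]=O(\varepsilon)$. The odd terms in (E.1) therefore total $O(\varepsilon^2\ell)$. The even terms with $k\ge4$ total, in absolute value, at most
$$4\sqrt\ell\,b^4\le4\bar s^4a\,\varepsilon^2\ell^{3/2}.$$

For $k=2$ we have $e_2=\frac12(M^2-\sum_t s_t^2)$ and $\mathsf E_i^\bullet e_2=0$. Under the nominal law, the averages of $s_t^2$ and of its conditional expectation given $x_t$ converge to $J$. The martingale central limit theorem for bounded increments [8] gives $M/\sqrt\ell\Rightarrow\sqrt J\,Z$, with $Z$ standard normal, along any sequence of patterns and initial states. Since $e_2/\ell$ is bounded in $L^2$,
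$$\ell^{-3/2}\,\mathsf E^\bullet_i[f_he_2]\ \longrightarrow\ -\tfrac J2\,\mathsf E\big[(Z^2-1)\cos(\sqrt J Z)\big]=\tfrac12J^2e^{-J/2}>0,$$
uniformly in $h$ and $i$. Choosing $a$ small and $\ell_0$ large completes the proof. ∎

### E.2 Construction of the input

Define weights that sum to one,
$$q_0=1-\tfrac12g(2),\qquad q_j=\tfrac12\big(g(2^j)-g(2^{j+1})\big)\quad(j\ge1),$$
and put
$$A(\varepsilon)=\sum_{j\ge1}q_j\min(2^{j/2},\varepsilon^{-1}).$$
For $k\ge2$ we have $g(k)\le2\sum_{j\ge1}q_j\,\mathbb I\{k<2^{j+1}\}$. Summing over $k$ gives
$$\sum_{1\le k\le\varepsilon^{-2}}\frac{g(k)}{\sqrt k}\le1+6A(\varepsilon).\tag{E.2}$$
Thus $A(\varepsilon)\to\infty$ as $\varepsilon\to 0$. Choose $\varepsilon_1>\varepsilon_2>\cdots\to0$ such that $A(\varepsilon)\ge2\cdot2^{j/2}$ whenever $\varepsilon\le\varepsilon_j$.

Indices with $q_j=0$ are omitted from now on. Set $N_0=1$. For $j\ge1$, choose a multiple $N_j$ of $2^j$ so large that
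$$\frac{q_j}{N_j}\log\frac{e\,2^jN_j}{q_j}\le2^{-j}\varepsilon_{j+1}^4 .\tag{E.3}$$

The input is built in three steps.

1. Partition $\mathbb Z$ into *epochs* by a stationary renewal process. An epoch has type $j$ with probability proportional to $q_j/N_j$, and then has length $N_j$. An epoch of type $j$ begins at a given time with probability $q_j/N_j$.
2. Independently for each epoch of type $j$, choose a uniformly random row $h$ of a Hadamard matrix of order $2^j$.
3. Divide the epoch into *blocks* of length $2^j$. On each block let the input be $\sigma h$, with a new independent fair sign $\sigma$.

The input is a function of the Markov chain that records the type, the row, the position in the epoch, and the current sign. This chain is stationary and irreducible. It is aperiodic because $N_0=1$ and $q_0>0$.

Coordinates in different blocks have independent signs. Distinct coordinates in one block are uncorrelated because the columns of a Hadamard matrix are orthogonal. The $\zeta_t$ are thus uncorrelated fair signs, and so are pairwise independent.

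Finally, condition on all epochs and rows, and on the signs of the blocks that begin by time $-k$. The conditional mean of $\zeta_0$ is zero unless its own block is one of these. Therefore
$$\gamma(k)\le\sum_{j:\,2^j>k}q_j\le g(k).$$

### E.3 The lower bound

Let $\varepsilon$ be small, and define $r\ge1$ by $\varepsilon_{r+1}<\varepsilon\le\varepsilon_r$. The terms of $A(\varepsilon)$ with $j<r$ total at most $2^{r/2}$, so
$$\sum_{j\ge r}q_j\min(2^{j/2},\varepsilon^{-1})\ge\tfrac12A(\varepsilon).\tag{E.4}$$

Let $U_t=(j,h)$ if an epoch of type $j\ge r$ with row $h$ begins at time $t$, and let $U_t$ be a blank symbol otherwise. Using $-(1-p)\log(1-p)\le p$ for the blank symbol, (E.3) bounds the entropy of $U_t$ by $\sum_{j\ge r}2^{-j}\varepsilon_{j+1}^4\le\varepsilon^4$. Hence $U=(U_0,\dots,U_{n-1})$ has entropy at most $n\varepsilon^4$.

Let $\ell_j$ be the largest power of two not exceeding $\min(2^j,a\varepsilon^{-2})$. Since $r\to\infty$ as $\varepsilon\to0$, we may assume that $\ell_j\ge\ell_0$ for all $j\ge r$. Cut each epoch of type $j\ge r$ contained in $[0,n)$ into pieces of length $\ell_j$. Given $U$, the input on a piece is a known pattern multiplied by a fair sign. Let $F_U(x_0,\dots,x_n)$ be the sum of the corresponding tests from Section E.1.

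Each coordinate enters at most two tests. For each value of $U$, the function $F_U$ is therefore $C$-Lipschitz, and it has mean zero under $\mu_0$. The expected number of pieces of type $j$ is at least $(n-N_j)q_j/\ell_j$. Lemma E.1, Fatou's lemma and (E.4) give
$$\liminf_{n\to\infty}\frac1n\,\mathsf EF_U(X^\zeta)\ge c\,\varepsilon^2\sum_{j\ge r}q_j\sqrt{\ell_j}\ge c'\varepsilon^2A(\varepsilon).\tag{E.5}$$

Now take any stationary coupling of $X^\zeta$ and $X^\bullet$, and adjoin $U$ using its conditional law given $X^\zeta$. The chain $X^\bullet$ may depend on $U$. We bound the resulting bias by the entropy of $U$, as in [15].

Apply the Donsker–Varadhan inequality $\nu(f)\le D_{\rm KL}(\nu\|\mu)+\log\mu(e^f)$ to the conditional law of $(X^\bullet_0,\dots,X_n^\bullet)$ given $U$, with $\mu=\mu_0^n$ and $f=\theta F_U$. The averaged divergence is a mutual information, so it is at most the entropy of $U$. By (A.1),
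$$\theta\,\mathsf EF_U(X^\bullet)\le n\varepsilon^4+C\theta^2n .$$
Taking $\theta=\varepsilon^2$ gives $\mathsf EF_U(X^\bullet)\le Cn\varepsilon^2$. On the other hand,
$$\mathsf EF_U(X^\zeta)-\mathsf EF_U(X^\bullet)\le C(n+1)\,\mathsf P\{X^\zeta_0\ne X_0^\bullet\}.$$
With (E.5), this yields $\bar d(X^\zeta,X^\bullet)\ge c\,\varepsilon^2A(\varepsilon)-C\varepsilon^2$. Since $A(\varepsilon)\to\infty$, the result follows from (E.2). ∎

## F Proof of Theorem 2.4

Write $X=X^\zeta$. Constants in this appendix may depend on the input.

### F.1 Expansion of a block

For $t\ge0$ let $m_t=\mathsf E[\zeta_t\mid X_{\le0}]$. Lemma C.1 gives
$$\mathsf E|m_t|\le C\varepsilon\,b_t,\qquad b_t=\sum_{k\ge1}\frac{\gamma(t+k)}{\sqrt k}.$$
By dominated convergence $b_t\to0$, so $B_L=\sum_{t<L}b_t=o(L)$.

Next apply Lemma C.1 to $V=\zeta_u\zeta_t-R(t-u)$, for fixed $0\le u\le t$. The tail is trivial, so $g_V(k)\to0$. Hence $\mathsf E[\zeta_u\zeta_t\mid X_{\le0}]\to R(t-u)$ in $L^1$ as $\varepsilon\to0$.

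Let $\delta_L$ be as in Lemma A.2, with $\zeta'=0$ and $\mathcal Z$ trivial. Expand $\prod_{t<L}P_{\varepsilon\zeta_t}(x_t,x_{t+1})$ to second order, using A3, and condition on $X_{\le0}$. For fixed $L$ this gives
$$\delta_L=\Big(\varepsilon\sum_{t<L}m_ts_t+\varepsilon^2K_L\Big)\mu_0^L(\cdot\mid X_0)+r_\varepsilon,\qquad\mathsf E|r_\varepsilon|=o(\varepsilon^2).\tag{F.1}$$
By (A.2), the measures $s_t\,\mu_0^L(\cdot\mid i)$ are bounded in $\|\cdot\|$, uniformly in $t$, $i$ and $L$. They are also bounded in $|\cdot|$. The terms involving $m_t$ therefore contribute at most $C\varepsilon^2B_L$ in expectation to either norm.

### F.2 Matching bounds

Lemmas A.2 and A.3, applied to (F.1), give
$$\limsup_{\varepsilon\to0}\frac{\bar d(X,X^\bullet)}{\varepsilon^2}\le\frac{\|K_L\|_L+C\sqrt L+CB_L}{L}.\tag{F.2}$$

For the lower bound, let $\pi_\varepsilon$ be the law of $X_0$. Theorem 2.3 (i) gives $|\pi_\varepsilon-\pi_0|\le2\bar d(X,X^\bullet)\le C\varepsilon^2$. We have
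$$\mathrm{Law}(X_0,\dots,X_L)-\mu_0^L=\sum_i\big(\pi_\varepsilon(i)-\pi_0(i)\big)\mu_0^L(\cdot\mid i)+\mathsf E[\delta_L].$$
The first term has norm at most $\tau|\pi_\varepsilon-\pi_0|\le C\varepsilon^2$. By (F.1), the second is within $C\varepsilon^2B_L+o(\varepsilon^2)$ of $\varepsilon^2K_L\mu_0^L$. Thus (3) gives
$$\liminf_{\varepsilon\to0}\frac{\bar d(X,X^\bullet)}{\varepsilon^2}\ge\frac{\|K_L\|_L-C-CB_L}{L+1}.\tag{F.3}$$
Take the lower limit in $L$ in (F.2) and the upper limit in (F.3). It follows that $\|K_L\|_L/L$ and $\varepsilon^{-2}\bar d(X,X^\bullet)$ converge to a common limit $\kappa$.

### F.3 Bounds on the constant

The $t$th increment of $K_n$, shifted back to time zero, converges to $D$ in $L^2(\mu_0)$ as $t\to\infty$. Hence (A.2) gives $\kappa\le\frac\tau2\mathsf E^\bullet|D|$.

Suppose that $D$ is not almost surely zero. Define
$$D_t^{(m)}=s_t\sum_{k=1}^mR(k)s_{t-k}+\tfrac12R(0)w_t,$$
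and choose $m$ so that $\mathsf E^\bullet[D_0^{(m)}D]>0$. The function $F=\sum_{m\le t<n}D_t^{(m)}$ has a Lipschitz constant that does not depend on $n$. By orthogonality of martingale differences,
$$n^{-1}\operatorname{Cov}^\bullet(F,K_n)\ \longrightarrow\ \mathsf E^\bullet[D_0^{(m)}D]>0 .$$
Therefore $\kappa>0$. ∎
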